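# Image-Based Visual Servoing Without Local Minima: Sharp Shape Conditions for Distant Targets and Almost Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when image-based visual servoing of a distant target with four or more noncoplanar feature points is free of local minima. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of the covariance of the points. If the desired pose is sufficiently far from the camera, the classical image error has no spurious local minimum, for any desired orientation, provided that $1/\lambda_3<2/\lambda_1+\chi/\lambda_2$. Here $\chi\in(0,1]$ is an explicit function of the camera and the viewing direction. Under the reverse strict inequality, some desired orientation has a spurious minimum. For the depth-weighted error of adaptive visual servoing, the corresponding threshold is $\lambda_1=2\lambda_3$ for every pinhole camera. For this error we also give an explicit finite-distance condition, and we show that nearly uniform spherical targets have no spurious minimum even at close range. For a fully actuated end-effector and unoccluded features, and under a margin condition on the desired image, we deduce almost global regulation with guaranteed visibility and almost global tracking at the velocity level. The controllers use neither a pose error nor the image-space velocity. They need the projection matrix in the end-effector frame, which for a cubic target is a function of the current image.

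## I. INTRODUCTION

Visual servoing schemes are usually divided into position-based and image-based ones [1], [2]. The former reconstruct a pose error and feed it back. The latter act directly on the difference between the current and desired images, which makes them attractive when the camera is poorly calibrated.

Adaptive control has carried the image-based approach a long way. The depth-independent interaction matrix of [3] led to regulators and trackers that tolerate an unknown camera and time-varying depth [4], [5]. Wang [6] removed the image-space velocity from the tracking controller and separated the kinematic, depth, and dynamic uncertainties. His analysis uses an image error weighted by the depth, as in [3], and a Jacobian evaluated halfway between the observed and desired images. The passivity behind this pair is explained in [7].

The theorem of [6] requires a Jacobian of full row rank, and hence at most three feature points. Three points do not in general determine the pose. With four or more, the image error can be orthogonal to the range of the Jacobian, and the robot can stop at a local minimum [8]. The standard guarantee is therefore only local [9].

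Existing work addresses this difficulty in three ways.

1. For a given geometry, all equilibria can be computed by computer algebra [10]. The singularities of four points [11] and the second minimum of planar targets [12] are also understood.
2. Global or almost global convergence can be obtained by reconstructing the pose or part of it [13], [14], or by designing special features for special objects [15], [16].
3. A pose error can be added to the image error. The weight that it needs is studied in [17], [18], and [18] certifies regions of attraction for five geometries.

To our knowledge, no condition on the target was known that excludes spurious minima of the image-point error itself, on the whole pose space and for all desired orientations.

We give such conditions. Our starting point is that the depth-weighted error of [3], [6] is a convex function of the feature positions, whose gradient is given by the halfway Jacobian. This forces every critical pose to have the same image centroid and image variance as the desired pose, and it makes a global analysis possible. The results are as follows.

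1. For distant desired poses, we find the exact shape threshold for spurious minima of both the depth-weighted and the classical error (Theorem 1).
2. For the depth-weighted error, we give an explicit sufficient distance, which is seven diameters for a cube or regular tetrahedron on the axis of a square-pixel camera (Theorem 2). We also show that suitable targets exist at any distance (Theorem 3).
3. For a fully actuated end-effector, with the Jacobian available and a margin condition on the desired image, we obtain almost global regulation and velocity-level tracking that keep the features in view (Theorem 4 and Corollary 1). No rank condition is assumed along the motion.

## II. KINEMATICS AND DYNAMICS

We consider a fixed pinhole camera observing $m$ feature points on a rigid end-effector. Since only the relative pose matters, Section III applies equally to an eye-in-hand camera. A point $r\in\mathbb R^3$ has depth $z(r)$ and image $x(r)\in\mathbb R^2$ given by
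$$z(r)\begin{bmatrix}x(r)\\1\end{bmatrix}=Dr+b,\qquad D=\begin{bmatrix}\bar D\\ d_3^T\end{bmatrix},\tag{1}$$
where $D$ is any invertible matrix, scaled so that $|d_3|=1$. The depth-independent interaction matrix $N(x)=\bar D-xd_3^T$ has rank two, and its kernel is the direction of the viewing ray through $x$. From (1) we obtain $z\dot x=N(x)\dot r$ and
$$z(r)\,[x(r)-x(r')]=N(x(r'))\,(r-r').\tag{2}$$

The pose is $q=(p,R)\in\mathbb R^3\times SO(3)$. The feature points are $r_i=p+Rc_i$, with images $x_i$ and depths $z_i$. The pose space $\mathcal Q$ consists of all poses with every $z_i>0$. The subscript $d$ refers to a desired pose $q_d\in\mathcal Q$, and $\Delta x_i=x_i-x_{di}$. Occlusion and noise are not modeled.

Fix weights $w_i>0$ that sum to one, and write
$$\langle a_i\rangle=\sum_i w_ia_i,\qquad \|a_i\|=\langle|a_i|^2\rangle^{1/2}.$$
For matrices, $|\cdot|$ and $|\cdot|_F$ are the operator and Frobenius norms, and $S(a)y=a\times y$. Except in Theorem 3, we place the origin of the end-effector frame so that $\langle c_i\rangle=0$. Define
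$$\Sigma=\langle c_ic_i^T\rangle,\quad \rho=\max_i|c_i|,\quad z=z(p),\quad z_d=z(p_d),\quad \bar x=\langle x_{di}\rangle,\quad \sigma=\|x_{di}-\bar x\|.$$

*Assumption 1:* The feature points are distinct and not coplanar.

This assumption is in force throughout. It gives $m\ge4$ and $\sigma>0$, and the eigenvalues of $\Sigma$ satisfy $\lambda_1\ge\lambda_2\ge\lambda_3>0$.

We study the two image errors
$$U_k(q)=\tfrac12\big\langle z_i^k\,|\Delta x_i|^2\big\rangle,\qquad k\in\{0,1\}.\tag{3}$$
Here $U_0$ is the classical error, which is also the reprojection error of noiseless pose estimation, and $U_1$ is the depth-weighted error.

*Definition 1:* A critical point is *second-order critical* if its Hessian is positive semidefinite. An error function is *benign* if its Hessian at the desired point is positive definite and it has no other second-order critical point.

Thus every other critical point of a benign function has a direction of negative curvature. Such a point is unstable under any gradient law with a smooth positive definite gain. For $U_0$ this includes the transposed-Jacobian law, and the pseudoinverse law wherever the Jacobian has full column rank.

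*Property 1:* As a function of $r_i$, the quantity $\frac12z_i|\Delta x_i|^2$ has gradient
$$\phi_i=N^T\!\Big(\frac{x_i+x_{di}}2\Big)\Delta x_i=\bar D^T\Delta x_i-\tfrac12\big(|x_i|^2-|x_{di}|^2\big)d_3\tag{4}$$
and Hessian $N^T(x_i)N(x_i)/z_i$. Moreover,
$$\phi_i^T(r_i-r_{di})=\tfrac12(z_i+z_{di})|\Delta x_i|^2.\tag{5}$$

The gradient and Hessian follow from $z\dot x=N(x)\dot r$. Equation (5) follows by averaging $N(x_i)(r_i-r_{di})=z_{di}\Delta x_i$ and $N(x_{di})(r_i-r_{di})=z_i\Delta x_i$.

Stationarity in $p$ means $\langle\phi_i\rangle=0$. Since $D$ is invertible, (4) gives the next property.

*Property 2:* Every critical pose of $U_1$ satisfies $\langle x_i\rangle=\bar x$ and $\|x_i-\bar x\|=\sigma$.

In Section IV the end-effector is a fully actuated mechanical system with body twist $\xi=(v,\omega)$:
$$\dot p=Rv,\qquad \dot R=RS(\omega),\qquad M(q)\dot\xi+C(q,\xi)\xi+g(q)=\tau.\tag{6}$$

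*Property 3:* The terms in (6) are smooth, $M$ is symmetric positive definite, $C$ is linear in $\xi$, and $\dot M-2C$ is skew-symmetric.

This model describes a free-flying body. For a six-joint arm it is valid only away from kinematic singularities and joint limits, which we do not treat.

## III. LOCAL MINIMA OF THE IMAGE ERROR

### A. The Sharp Shape Condition

Let $\chi(x)\in(0,1]$ be the ratio of the smaller to the larger eigenvalue of $N(x)N^T(x)$, and define
$$\Lambda_k(x)=\frac2{\lambda_1}+\frac{(1-k)\chi(x)}{\lambda_2}-\frac1{\lambda_3}.\tag{7}$$

At a large distance, perspective projection approaches paraperspective projection [19]. We first solve the resulting limit problem. Fix an image point $x_c$ and put $A=N^T(x_c)N(x_c)$. Let $\alpha\ge\beta=\chi\alpha$ be the nonzero eigenvalues of $A$, and let the unit vector $n$ span its kernel. For $s>0$ and $R\in SO(3)$, set
$$F_k(s,R)=\tfrac12s^{-k}\operatorname{tr}\big[A(sR-R_d)\Sigma(sR-R_d)^T\big].\tag{8}$$

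*Lemma 1:*

1. If $\Lambda_k(x_c)>0$, then $F_k$ is benign, with desired point $(1,R_d)$, for every $R_d$.
2. Suppose that $\Lambda_k(x_c)<0$, and that $\chi<1$ or $\lambda_2>\lambda_3$. Then, for some $R_d$, $F_k$ has a nondegenerate local minimum with positive value.

*Proof:* 1) We vary $sR$ along $e^{t\Omega}sR$, where $\Omega=\mu I+S(\omega)$. Put
$$\Sigma_R=R\Sigma R^T,\qquad K=\Sigma_R^{-1},\qquad E=R_dR^T,\qquad Q=A(I-E/s)\Sigma_R.$$
The first and second derivatives of $F_0$ at $t=0$ are
$$s^2\operatorname{tr}(Q\Omega^T)\qquad\text{and}\qquad s^2\big[\operatorname{tr}(A\Omega\Sigma_R\Omega^T)+\operatorname{tr}(Q(\Omega^T)^2)\big].\tag{9}$$
At $(1,R_d)$ we have $Q=0$, so the second derivative of $F_k$ vanishes only if $A\Omega=0$. A nonzero $\Omega$ has rank at least two, and hence the Hessian there is positive definite.

Now let $(s,R)$ be second-order critical. Stationarity in $\omega$ makes $Q$ symmetric, and its range lies in $n^\perp$. Diagonalizing the two forms simultaneously on this plane, we write
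$$A=f_1f_1^T+f_2f_2^T,\qquad Q=l_1f_1f_1^T+l_2f_2f_2^T,\qquad l_1\ge l_2,$$
where $f_1,f_2$ is a basis of $n^\perp$ with $\beta\le|f_j|^2\le\alpha$. The definition of $Q$ then reads $E^Tf_j/s=(I-l_jK)f_j$. With $e_j=f_j/|f_j|$, this gives
$$|(I-l_1K)e_1|=|(I-l_2K)e_2|=1/s.\tag{10}$$
It also gives $2F_0=s^2\sum_jl_j^2f_j^TKf_j$. Stationarity in $\mu$ means $s^2\operatorname{tr}Q=kF_0$, that is,
$$\sum_{j=1}^2l_j\big(2|f_j|^2-k\,l_jf_j^TKf_j\big)=0.\tag{11}$$
If $l_1=l_2=0$, then $s=1$ and $E$ fixes a plane pointwise, so $R=R_d$. We assume that $(l_1,l_2)\ne0$ and derive a contradiction.

Choose a unit vector $e\in n^\perp$ orthogonal to $f_2$, so that $e^TQe=l_1e^TAe$. For $\Omega=en^T-ne^T=S(n\times e)$, the bracket in (9) equals $(n^T\Sigma_Rn-l_1)\,e^TAe$. This variation leaves $s$ fixed. For both values of $k$ we therefore have
$$l_1\le\lambda_1.\tag{12}$$

*Case $k=1$.* Here $\lambda_1<2\lambda_3$. By (12), both parentheses in (11) are positive, so $l_1>0>l_2$. Since $0<l_1<2\lambda_3$, we have $|I-l_1K|<1$. Since $l_2<0$, we have $|(I-l_2K)e_2|>1$. This contradicts (10).

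*Case $k=0$.* Now (11) says that $\operatorname{tr}Q=0$. Thus $l_1>0$ and $-l_2=l_1|f_1|^2/|f_2|^2\ge\chi l_1$. By (10),
$$1+\chi l_1e_2^TKe_2\le 1/s\le\max\{1-l_1/\lambda_1,\ l_1/\lambda_3-1\}.$$
The left side exceeds one, so the maximum is attained by its second entry. Hence
$$\frac1{\lambda_3}\ge\frac2{l_1}+\chi\,e_2^TKe_2.\tag{13}$$

Let $v_1$ be a unit eigenvector of $\Sigma_R$ for $\lambda_1$, and let $\varphi$ be its angle with $n$. Put $a=\lambda_1/\lambda_2-1$ and $h=\frac12\chi a\sin^2\varphi$. We claim that
$$l_1\le\lambda_1/(1+h).\tag{14}$$
For $h=0$ this is (12). Otherwise, take
$$\Omega=en^T-ne^T+\mu I+\mu'S(n).$$
The last two terms act on $n^\perp$ as an arbitrary scaled rotation. Given $y\in\mathbb R$, choose them to send the component of $v_1$ in $n^\perp$ to $-ye$. Then $\mu^2+\mu'^2=y^2/\sin^2\varphi$.

Since $Q$ is symmetric, $Qn=0$, and $\operatorname{tr}Q=0$, the second trace in (9) equals $(n\times e)^TQ(n\times e)=-l_1e^TAe$. Since $\Sigma_R\le\lambda_2(I+av_1v_1^T)$, the first trace is at most
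$$\lambda_2\Big[e^TAe+\frac{y^2}{\sin^2\varphi}\operatorname{tr}A+a(\cos\varphi-y)^2e^TAe\Big].$$
We have $\operatorname{tr}A\le2\alpha\le(2/\chi)e^TAe$. Taking $y=h\cos\varphi/(1+h)$, we obtain
$$l_1\le\lambda_2\Big[1+\frac{ay^2}{h}+a(\cos\varphi-y)^2\Big]=\lambda_2\,\frac{1+h+a\cos^2\varphi}{1+h}.$$
This proves (14), because $h\le a\sin^2\varphi$.

Put $\delta_0=1/\lambda_2-1/\lambda_1$. Inequality (14) says that $2/l_1\ge2/\lambda_1+\chi\delta_0\sin^2\varphi$. Also $K\ge I/\lambda_2-\delta_0v_1v_1^T$ and $e_2\perp n$, so $e_2^TKe_2\ge1/\lambda_2-\delta_0\sin^2\varphi$. Substituting both bounds into (13) gives $\Lambda_0\le0$, a contradiction.

2) Choose the base and end-effector frames so that $A=\operatorname{diag}(\alpha,\beta,0)$ and $\Sigma=\operatorname{diag}(\lambda_2,\lambda_3,\lambda_1)$. Take $R_d=\operatorname{diag}(1,-1,-1)$ and
$$s_*=\frac{\lambda_2-(1-k)\chi\lambda_3}{\lambda_2+(1-k)\chi\lambda_3}\le1.$$
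The inequality $\Lambda_k<0$ is equivalent to $s_*(\lambda_1-\lambda_3)>\lambda_3$, so $s_*>0$. Direct substitution shows that $s_*$ is a nondegenerate minimum of $F_k(\cdot,I)$, with positive value.

In the coordinates $R=e^{S(\omega)}$, the function $F_k$ is unchanged when any two components of $\omega$ change sign. Indeed, this operation conjugates $R$ by a diagonal rotation. Hence $(s_*,I)$ is critical and its Hessian is diagonal. Up to the factor $s_*^{1-k}$, the three rotational entries are
$$\beta\,[s_*(\lambda_1-\lambda_3)-\lambda_3],\qquad \alpha\,[s_*(\lambda_1-\lambda_2)+\lambda_2],\qquad \alpha\lambda_2-\beta\lambda_3-s_*(\alpha-\beta)(\lambda_2-\lambda_3).$$
The first two are positive. The third is at least $(\alpha-\beta)\lambda_3+\beta(\lambda_2-\lambda_3)>0$. ∎

We now return to the exact perspective model. A desired pose is specified by the image $x_c=x(p_d)$ of its centroid, the depth $z_d$, and the orientation $R_d$.

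*Theorem 1:* Fix a camera, a target satisfying Assumption 1, and $k\in\{0,1\}$.

1. Let $\mathcal X$ be a compact set of image points on which $\Lambda_k>0$. There is $z_*$ such that $U_k$ is benign on all of $\mathcal Q$ for every desired pose with $x_c\in\mathcal X$ and $z_d\ge z_*$.
2. Suppose that $\Lambda_k(x_c)<0$, and that $\chi(x_c)<1$ or $\lambda_2>\lambda_3$. There is $R_d$ such that, for all sufficiently large $z_d$, $U_k$ has a nondegenerate local minimum with nonzero image error.

*Proof:* Put $\eta=1/z_d$. We describe a pose by $R$, $s=z_d/z$, and $u=z_d(x(p)-x_c)$. By (2),
$$z_d(x_i-x_c)=u+s\psi_i,\qquad \psi_i=\frac{N(x_c+\eta u)Rc_i}{1+\eta s\,d_3^TRc_i},\qquad \frac{z_i}{z_d}=\frac{1+\eta s\,d_3^TRc_i}{s}.\tag{15}$$
Thus $z_d^{2-k}U_k$ is smooth in $(u,s,R,\eta,x_c,R_d)$ up to $\eta=0$. Since $\langle c_i\rangle=0$, its value at $\eta=0$ is
$$\tfrac12s^{-k}|u|^2+F_k(s,R).\tag{16}$$
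Part 2 follows from Lemma 1 and the implicit function theorem.

Suppose that part 1 fails along a sequence of desired poses with $\eta\to0$. Passing to a subsequence, we may assume that $x_c$ and $R_d$ converge. By Lemma 1, the limit (16) is benign. On a fixed coordinate ball about its minimum, the Hessian of $U_k$ is then eventually positive definite. So each $U_k$ has a second-order critical pose outside this ball.

We show that the coordinates of these poses stay in a compact subset of $\mathbb R^2\times(0,\infty)\times SO(3)$. A limit point is then second-order critical for (16) and differs from its minimum, which is the required contradiction.

*Step 1: $x_i=x_c+O(\eta)$ for every $i$.* This holds for the $x_{di}$, so for $k=1$ it follows from Property 2.

For $k=0$, stationarity in $p$ gives $\langle\Delta x_i/z_i\rangle=0$ and $\langle x_i^T\Delta x_i/z_i\rangle=0$. Use probability weights $w_i'$ proportional to $w_i/z_i$. Under these weights, $x_i$ and $x_{di}$ have the same mean, and the variance of $x_i$ equals its covariance with $x_{di}$. By the Cauchy–Schwarz inequality, the variance of $x_i$ is at most that of $x_{di}$, which is $O(\eta^2)$.

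Number the points so that $z_1\le z_2\le\cdots$. Then $w_1'\ge w_1$, and therefore $x_1=x_c+O(\eta)$. Writing both variances as sums over pairs gives
$$\frac{w_1w_j}{z_1z_j}|x_j-x_1|^2\le\sum_{i<l}\frac{w_iw_l}{z_iz_l}|x_{di}-x_{dl}|^2=\frac{O(\eta^2)}{z_1z_2}.\tag{17}$$
For $j=2$, this shows that $x_2-x_1=O(\eta)$. Since $x_1$ and $x_2$ are bounded, (1) gives $|c_2-c_1|=|r_2-r_1|=O(z_2)$. Hence $z_2$ is bounded away from zero, and $z_j/z_2\le1+2\rho/z_2$ is bounded. Now (17) proves the claim for every $j$.

*Step 2: $u$ and $s$ are bounded.* The point $x(p)=\langle z_ix_i\rangle/z$ is a convex combination of the $x_i$, so $u$ is bounded. By (2),
$$\sqrt{\lambda_3}\,|N(x(p))|_F\le\|N(x(p))Rc_i\|=\|z_i(x_i-x(p))\|=(z+\rho)\,O(\eta).$$
Hence $z\to\infty$, and $s=1/(\eta z)$ is bounded.

*Step 3: $s$ is bounded away from zero.* For $k=1$, Property 2 gives $\sigma\le\|x_i-x(p)\|=O(1/z)$. By (15), $z_d\sigma$ has a positive limit, and the claim follows.

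For $k=0$, suppose that $s\to0$ and $R\to R_\infty$ along a subsequence. By (15),
$$z_d^2U_0=\tfrac12\|u+s\psi_i-\psi_{di}\|^2,$$
which is smooth also at $s=0$. Let $\Phi(R)=\operatorname{tr}(AR\Sigma R_d^T)$, formed with the limiting $A$ and $R_d$. The derivative of $z_d^2U_0$ in $s$ tends to $-\Phi(R_\infty)$, so $\Phi(R_\infty)=0$. The first and second derivatives in $R$, divided by $s$, tend to those of $-\Phi$. Thus $R_\infty$ is second-order critical for $-\Phi$.

A linear function of $R$ is a quadratic form in the unit quaternion [20]. The second-order critical points of a quadratic form on a sphere are its global minima. Therefore $\Phi(R_\infty)\ge\Phi(R_d)>0$, a contradiction. ∎

*Remark 1:* With $x_p=\bar Dd_3$, we have
$$N(x)N^T(x)=N(x_p)N^T(x_p)+(x-x_p)(x-x_p)^T.\tag{18}$$
So $\chi=1$ at no more than two image points, and the threshold $\lambda_1=2\lambda_3$ for $U_1$ is sharp for every camera. For $U_0$, the extra condition in part 2 already follows from $\Lambda_0<0$. The equality case $\Lambda_k=0$ is not decided here. Sharp conditioning thresholds of a similar kind are known in low-rank matrix recovery [21].

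### B. An Explicit Distance

Theorem 1 does not estimate $z_*$. For $U_1$ and nearly isotropic targets, identity (5) gives an explicit bound. We test the Hessian along the rotation that leads to the desired pose, in the spirit of the landscape analysis of [22]. Let $\nu$ be the smaller singular value of $N(\bar x)$, and put
$$\kappa=\frac{\lambda_1}{\lambda_3},\qquad \varepsilon=\frac{\rho\,\sigma}{\sqrt{2\lambda_3}\,\nu}.$$
The number $\varepsilon$ measures the apparent size of the desired image.

*Theorem 2:* The function $U_1$ is benign on $\mathcal Q$ if
$$(1+\sqrt\kappa)(1-2\varepsilon)(1-\sqrt2\varepsilon)^2>(\sqrt\kappa+\varepsilon)(\sqrt\kappa+\sqrt2\varepsilon)^2.\tag{19}$$
In particular, this holds for $\kappa=1$ and $\varepsilon\le1/13$.

*Proof:* Condition (19) implies $\varepsilon<1/2$. Write $N=N(\bar x)$, $\tilde x_i=x_i-\bar x$, and $L=R/z-R_d/z_d$. Below, "const" denotes a vector independent of $i$. By (2),
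$$z_i\tilde x_i=NRc_i+\text{const}.\tag{20}$$
Dividing by $z$ and subtracting the same identity for $q_d$ gives
$$(z_i/z)\Delta x_i=NLc_i-(d_3^TLc_i)\tilde x_{di}+\text{const}.$$

Let $E=R_dR^T$ have angle $\theta$ and unit axis $a$. Then
$$LL^T=\Big(\frac1z-\frac1{z_d}\Big)^2I+\frac{2(1-\cos\theta)}{zz_d}(I-aa^T).$$
Put $\nu_a=|NS(a)|_F\ge\nu$. It follows that $|NL|_F\ge\nu|L|$ and $|NL|_F^2\ge2(1-\cos\theta)\nu_a^2/(zz_d)$. Since $NLc_i$ has zero mean, every pose satisfies
$$\|(z_i/z)\Delta x_i\|\ge\sqrt{\lambda_3}\,|NL|_F-\rho\sigma|L|\ge\sqrt{\lambda_3}\,(1-\sqrt2\varepsilon)|NL|_F.\tag{21}$$

The Hessian of $U_1$ at $q_d$ is $\langle z_{di}|\dot x_i|^2\rangle$. If it vanishes for some velocity, then (21) gives $\dot L=0$, and hence $\dot R=0$. Then $\dot p$ is parallel to all the viewing rays, so it is zero. The Hessian is therefore positive definite.

Now let $q$ be second-order critical. Then $\langle\phi_i\rangle=0$, and $Q=\langle\phi_i(Rc_i)^T\rangle$ is symmetric. The symmetric part of $I-E$ is $(1-\cos\theta)(I-aa^T)$, so (5) gives
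$$\tfrac12\big\langle(z_i+z_{di})|\Delta x_i|^2\big\rangle=(1-\cos\theta)\operatorname{tr}[Q(I-aa^T)].$$
The second derivative of $U_1$ along $(p,e^{tS(a)}R)$ is
$$\big\langle|N(x_i)S(a)Rc_i|^2/z_i\big\rangle-\operatorname{tr}[Q(I-aa^T)]\ge0.$$
Consequently,
$$\tfrac12\big\langle(z_i+z_{di})|\Delta x_i|^2\big\rangle\le(1-\cos\theta)\big\langle|N(x_i)S(a)Rc_i|^2/z_i\big\rangle.\tag{22}$$
If $\theta=0$, then $R=R_d$ and all $\Delta x_i$ vanish, so $q=q_d$. Suppose that $\theta\ne0$.

By Property 2 and (20), $z\sigma$ differs from $\|NRc_i\|$ by at most $\rho\sigma\le\varepsilon\sqrt{\lambda_3}|N|_F$. The same holds at $q_d$. Hence $z\sigma$ and $z_d\sigma$ both lie between $(1-\varepsilon)\sqrt{\lambda_3}|N|_F$ and $(\sqrt\kappa+\varepsilon)\sqrt{\lambda_3}|N|_F$. This yields
$$1+\frac z{z_d}\ge\frac{1+\sqrt\kappa}{\sqrt\kappa+\varepsilon},\qquad \frac{z_i}z,\ \frac{z_{di}}{z_d}\in\Big[\frac{1-2\varepsilon}{1-\varepsilon},\ \frac1{1-\varepsilon}\Big].\tag{23}$$

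Since $\|\tilde x_i\|=\sigma$, inequality (21) also holds with the two poses exchanged. Using both versions and (23), the left side of (22) is at least
$$(1-\cos\theta)\,\lambda_3\nu_a^2\,(1-\varepsilon)(1-\sqrt2\varepsilon)^2\,\frac{z+z_d}{zz_d}.$$
Since $N(x_i)=N-\tilde x_id_3^T$, we have $\|N(x_i)S(a)Rc_i\|\le\sqrt{\lambda_1}\,\nu_a+\rho\sigma$. So the right side of (22) is at most
$$(1-\cos\theta)\,\lambda_3\nu_a^2\,\frac{(1-\varepsilon)(\sqrt\kappa+\sqrt2\varepsilon)^2}{(1-2\varepsilon)z}.$$
These two bounds and the first inequality in (23) contradict (19).

Finally, for $\kappa=1$ and $\varepsilon\le1/13$, the left side of (19) exceeds $1.34$ and the right side is below $1.33$. ∎

### C. Targets for Arbitrary Distance

In the next theorem, $p$ is the center of a sphere that carries the feature points. We identify a target with the probability measure $\sum_iw_i\delta_{c_i}$.

*Theorem 3:* Fix a camera, a radius $\rho$, and any desired pose with $z_d>\rho$. The uniform measure $\mu_0$ on the sphere $|c|=\rho$ has a neighborhood, in the weak topology of probability measures on that sphere, such that $U_1$ is benign on $\mathcal Q$ for every target in this neighborhood.

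*Proof:* We first take the averages with respect to $\mu_0$, on the poses with $z>\rho$. In the expansion
$$\tfrac12z_i|\Delta x_i|^2=\tfrac12z_i|x_i|^2-x_{di}^T(z_ix_i)+\tfrac12|x_{di}|^2z_i,$$
the last two terms are affine in $p+Rc_i$. The average of the first term does not depend on $R$, by symmetry. Thus $U_1$ is exactly the sum of a function of $p$ and a linear function of $R$.

The function of $p$ has positive definite Hessian by Property 1, so $p_d$ is its only critical point. The Hessian of the linear function at $R_d$ vanishes only for a rotation that moves every point along its viewing ray. Rotational velocities are tangent to the sphere, while viewing rays are tangent only on the silhouette. This Hessian is therefore positive definite. In the quaternion representation, the smallest eigenvalue is then simple, and $R_d$ is the only second-order critical point. Hence $U_1$ is benign for $\mu_0$.

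Now take any sequence of targets converging to $\mu_0$. The corresponding $\bar x$ and $\sigma$ converge, and the limit of $\sigma$ is positive. We claim that
$$\liminf z>\rho\quad\text{along any sequence of poses in }\mathcal Q\text{ with }\|x_i-\bar x\|\le\sigma.\tag{24}$$

Otherwise, along a subsequence, the depths and $\|x_i\|$ are bounded. By (1), $p$ is then bounded, and we may assume that the poses converge with $\lim z\le\rho$. Every point of the sphere is a limit of feature points, all of positive depth. So the limiting sphere is tangent to the plane of zero depth. Testing against continuous cutoffs supported at positive depth shows that $\int|x|^2d\mu_0<\infty$ at the limit pose.

Under $\mu_0$, however, the depth $\zeta$ is uniform on $[0,2\rho]$. The circle at depth $\zeta$ has squared radius $\zeta(2\rho-\zeta)$. Since $\bar D$ is injective on $d_3^\perp$, the mean of $|x|^2$ on this circle is at least a positive constant times $(2\rho-\zeta)/\zeta$. This is not integrable, which proves (24).

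By Property 2, (24) applies to critical poses. Their depths are also bounded above, since otherwise (2) would force the image variance to zero. They therefore stay in a compact subset of $\{z>\rho\}$. On such sets, the errors converge in $C^2$ to the error for $\mu_0$. Any sequence of second-order critical poses must then converge to $q_d$. On a fixed coordinate ball about $q_d$ the Hessians are eventually positive definite, so these poses eventually equal $q_d$. ∎

## IV. ALMOST GLOBAL CONTROL WITHOUT IMAGE-SPACE VELOCITY

A benign error does not by itself prevent a feature from leaving the image or reaching the pinhole. We add a barrier that is flat away from the constraints, as in [18], and we prove that it creates no critical point.

Let the field of view be $\mathcal F=\{x:h_j(x)>0\text{ for all }j\}$, for finitely many affine functions $h_j$ that include $h_0\equiv1$. The quantities $\zeta_{ij}=z_ih_j(x_i)$ are affine in $r_i$. The visible set $\mathcal V$ consists of the poses at which all of them are positive.

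*Assumption 2:* There is $\delta>0$ such that all $\zeta_{ij}>\delta$ at every pose in $\mathcal Q$ with $\|x_i-\bar x\|\le\sigma$.

*Remark 2:* This is a condition on the task, and it does not refer to the closed-loop motion. It holds if $\varepsilon<1/2$ and $\mathcal F$ contains the closed disc of radius $\sigma/\sqrt{\min_iw_i}$ about $\bar x$. Indeed, the $x_i$ then lie in this disc, and (20) gives $\sqrt{2\lambda_3}\,\nu\le(z+\rho)\sigma$, so that $z_i\ge\rho(1/\varepsilon-2)$. In particular, it holds when $x_c\in\mathcal F$ and $z_d$ is large. By (24), it also holds with $\mathcal F=\mathbb R^2$ for the targets of Theorem 3, after shrinking the neighborhood.

Choose a smooth nonincreasing function $B:(0,\infty)\to[0,\infty)$ that vanishes on $[\delta,\infty)$ and tends to infinity at zero. Set
$$W=U_1+\sum_{i,j}B(\zeta_{ij}),$$
and define $\nabla W\in\mathbb R^6$ by $\dot W=\nabla W^T\xi$. We use the control law
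$$\tau=g(q)-K_D\xi-k_P\nabla W,\qquad k_P>0,\quad K_D=K_D^T>0,\tag{25}$$
which has the form introduced in [23]. Its image term is the transposed halfway Jacobian applied to the image error:
$$\nabla U_1=\Big\langle\begin{bmatrix}I\\S(c_i)\end{bmatrix}R^TN^T\!\Big(\frac{x_i+x_{di}}2\Big)\Delta x_i\Big\rangle.$$
The desired pose enters only through its image. The camera and the current pose enter $\nabla W$ only through $P=[DR,\ Dp+b]$, the projection matrix in the end-effector frame.

*Theorem 4:* Suppose that $U_1$ is benign and that Assumption 2 holds. Every solution of (6), (25) that starts in $\mathcal V\times\mathbb R^6$ exists for all $t\ge0$ and keeps all features in view. For almost every such initial state, $q\to q_d$ and $\xi\to0$ exponentially.

*Proof:* *Critical points.* Translate the target with velocity $D^{-1}[\bar x^T,1]^T$. Each $\zeta_{ij}$ grows at the rate $h_j(\bar x)>0$, so the barrier does not increase. By (4),
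$$\dot U_1=\tfrac12\big(\sigma^2-\|x_i-\bar x\|^2\big).$$
Every critical pose of $W$ therefore satisfies $\|x_i-\bar x\|\le\sigma$. By Assumption 2, $W=U_1$ near such a pose and near $q_d$. Thus $W$ is benign, and it is analytic near its critical points.

*Boundedness.* On a sublevel set of $W$, all $\zeta_{ij}$, including the depths, are bounded away from zero. The $x_i$ are then bounded. If $z\to\infty$, the image shrinks to a point, so $\|\Delta x_i\|\ge\sigma-o(1)$ and $U_1\to\infty$. The sublevel sets are therefore compact subsets of $\mathcal V$.

By Property 3, the function $V=\frac12\xi^TM\xi+k_PW$ satisfies $\dot V=-\xi^TK_D\xi$. This gives global existence and visibility. LaSalle's principle gives $\xi\to0$ and $\nabla W\to0$.

*Convergence to one pose.* We follow the method of [24]. Let $q_*$ be a limit point of a trajectory, and put $y=|\xi|+|\nabla W|$. On the compact closure of the trajectory, for small $\mu>0$, the function
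$$V_1=V-k_PW(q_*)+\mu\nabla W^TM\xi$$
satisfies $\dot V_1\le-cy^2$ for some $c>0$, and it decreases to zero.

The Łojasiewicz inequality for analytic functions gives $|W-W(q_*)|^\vartheta\le c'|\nabla W|$ near $q_*$, with $\vartheta\in[1/2,1)$. Hence $V_1^\vartheta=O(y)$ there. Unless the system is already at rest, it follows that
$$-\frac d{dt}V_1^{1-\vartheta}\ge c''|\xi|,\qquad c''>0.$$
The length traveled in this neighborhood after time $t$ is thus $O(V_1(t)^{1-\vartheta})$, which tends to zero. The trajectory eventually cannot leave the neighborhood, and it converges to $q_*$.

*The exceptional set.* The linearization at $(q_*,0)$ has the characteristic matrix $\lambda^2M+\lambda K_D+k_PH$, where $H$ is the Hessian of $W$. At $q_d$ we have $H>0$, which gives exponential stability. At any other critical pose, the smallest eigenvalue of the characteristic matrix is negative at $\lambda=0$ and positive for large $\lambda$. The linearization therefore has a positive eigenvalue.

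We apply the center-stable manifold theorem [25, Theorem III.7] to the time-one map. Each such equilibrium has a neighborhood in which the states whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. As in [26], countably many of these neighborhoods cover all the undesired equilibria. A trajectory that converges to an undesired equilibrium meets one of these submanifolds at an integer time. The flow maps are local diffeomorphisms, so the initial states of such trajectories form a null set. ∎

We next consider tracking, with the twist as the control input. Let $J(q)$ be the image Jacobian, so that the stacked image satisfies $\dot x=J\xi$. It too is a function of $P$. We hold the reference at its initial value until the error is small, and then let it catch up:
$$\xi=\dot{\hat t}\,J^+(q)\,\dot x_d(\hat t)-\gamma\nabla W\big(q;x_d(\hat t)\big).\tag{26}$$
Here $\hat t=0$ until the first time $T$ at which $W\le W_0$, and $\hat t=\min\{2(t-T),t\}$ afterwards.

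*Corollary 1:* Let $x_d(t)$ be the image of a $C^1$ motion $q_d(t)$ with bounded twist. Suppose that this motion stays in a compact set of desired poses for which $U_1$ is benign and Assumption 2 holds with a common $\delta$. If $W_0>0$ is small enough and $\gamma$ is large enough, then (26) keeps the features in view from every initial pose in $\mathcal V$. For almost every such pose, the pose error, $x-x_d$, and $\dot x-\dot x_d$ converge to zero exponentially.

*Proof:* Before $T$, (26) is a gradient flow. The proof of Theorem 4 applies with $V=W$ and $V_1=W-W(q_*)$. So the features stay in view, and $T<\infty$ for almost every initial pose.

The sublevel sets of $W$ are compact uniformly in $q_d$, and $W$ vanishes only at $q_d$, where its Hessian is positive definite. By compactness, there are $W_0,c>0$ such that on $\{W\le W_0\}$ the barrier is inactive and
$$J^TJ\ge cI,\qquad W\ge c\operatorname{dist}^2(q,q_d),\qquad |\nabla W|^2\ge cW.$$
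Since $\dot x_d$ lies in the range of $J(q_d)$, the vector $e=(JJ^+-I)\dot x_d$ is $O(\sqrt W)$ on this set. Also $0\le\dot{\hat t}\le2$. Hence
$$\dot W=-\gamma|\nabla W|^2+\dot{\hat t}\,\langle z_i\Delta x_i^Te_i\rangle+O(W)\le-(\gamma c-c')W.$$
The term $O(W)$ comes from the depth change caused by the feedforward, and $c'$ does not depend on $\gamma$. For $\gamma>c'/c$, the set is invariant and $W$ decays exponentially. For $t\ge2T$ we have $\hat t=t$ and $\dot x-\dot x_d=e-\gamma J\nabla W$, which completes the proof. ∎

*Remark 3:* Suppose that the known target contains the eight vertices of a parallelepiped. Then the current image determines $P$ by linear resection [27], at every pose in $\mathcal Q$.

To see this, let $P'$ send each homogeneous vertex to a multiple of its image under $P$. Choose two adjacent faces whose planes miss the pinhole. On the subspace spanned by the vertices of either face, $P$ is invertible. On that subspace $P^{-1}P'$ has four eigenvectors, any three of which are independent, so it is a scalar. The faces share a vertex and together span $\mathbb R^4$, so $P'$ is a multiple of $P$. The conditions $|R^Td_3|=1$ and $z_i>0$ fix the multiple.

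For such a target, (25) and (26) need no prior calibration, parameter adaptation, parameter projection, or excitation.

*Remark 4:*

1. Compared with [6], the full pose is controlled with redundant features, and neither the rank of a Jacobian nor the positivity of the depths is assumed along the motion. On the other hand, (25) needs the twist and the gravity term, and we do not treat uncertain link lengths or four points with an unknown camera.
2. Compared with [13], [14], [17], [18], no pose error is fed back. The exceptional set cannot be removed by a smooth stabilizing state feedback, because $\mathcal V$ is homotopy equivalent to $SO(3)$ [28].
3. For $U_0$, Theorem 1 excludes stable spurious equilibria of gradient laws. It does not exclude the retreat to infinity described in [8]. The depth weight in $U_1$ removes that possibility.

## V. EXAMPLES

We use equal weights and a camera with square pixels and focal length $f$. By (18), $\nu=f$, and $\chi=1$ on the optical axis.

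*Boxes.* The vertices of a box with sides $a_1\ge a_2\ge a_3$ have $\lambda_j=a_j^2/4$. At large distance, $U_1$ is benign if $a_1<\sqrt2\,a_3$. For a desired centroid on the optical axis, $U_0$ is benign at large distance if $a_3^{-2}<a_2^{-2}+2a_1^{-2}$. Every rod with square cross-section meets this condition. A square slab meets it if its thickness exceeds $1/\sqrt3$ of its width, and a thinner slab has a spurious minimum for some desired orientation.

*Cubes and regular tetrahedra.* Here $\kappa=1$. For a desired centroid on the optical axis, (2) gives $\sigma\le f\sqrt{2\lambda_3}/(z_d-\rho)$, so $\varepsilon\le\rho/(z_d-\rho)$. Theorem 2 applies to every desired orientation once $z_d\ge14\rho$. A target inscribed in a sphere of diameter 5 cm is thus covered from 35 cm on.

*Failure at very close range.* Some restriction on the distance is necessary even for the regular tetrahedron. Rotate it about an edge by an angle $\theta$ with $0<\theta<\varphi_0=\arccos(1/3)$. The other two vertices move on a common circle of radius $r_0$. The two lines joining their old and new positions meet at distance $r_0\cos(\theta/2)/\cos(\varphi_0/2)>r_0$ from the edge. A camera placed at this point and facing the edge sees the same image in both poses, with all depths positive. No function of the image error can be benign there.

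## VI. CONCLUSION

We have shown that, for distant noncoplanar targets and outside the boundary cases stated in Theorem 1, one inequality between the covariance eigenvalues decides whether the image error is free of spurious minima for all desired orientations. For the depth-weighted error of adaptive visual servoing, the threshold does not depend on the camera. The convex structure of this error also gives an explicit distance bound and targets that work at close range. For a fully actuated end-effector, and under the stated margin condition, these facts yield almost global image-based regulation and velocity-level tracking with guaranteed visibility. An adaptive version for four points and an unknown camera remains open.
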